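\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.5in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Opaque Contracts by Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal who faces many agents can divide them into groups and tell each group only how its rewards will be distributed. Haupt and Hitzig show that an optimal arrangement of this kind earns the concave closure of the one-group value function. This note proves their theorem by a single substitution, under their assumptions: there are finitely many states, the agents' utility does not depend on the state, and the one-group problem always has a solution. The proof reads one table of population masses in two ways. Its rows describe how agents are sorted, and its columns describe a convex combination. An example shows that these assumptions do not guarantee that an optimal contract exists. One does exist if, in addition, the principal's utility is bounded.
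\end{abstract}

\section{Introduction}

An employer may announce that half of its successful workers will be rewarded, knowing all along which half. What it earns from the announcement depends on who hears it. The employer therefore has to choose the audiences as well as the rewards.

\citet{HH} model this choice as the design of a \emph{described contract}. Their main result, Theorem 1, says that an optimal described contract earns $\overline V(f)$. Here $f$ is the distribution of characteristics in the population, $V$ is the best payoff from a single announcement, and $\overline V$ is the concave closure of $V$. Their proof bounds the payoff from below and from above. For the lower bound it selects a maximal convex set on which $V\neq\overline V$, applies Carath\'eodory's theorem to the boundary of that set, and builds a contract from the resulting points.

How much of this is needed? This note shows that the principal's problem and the problem defining $\overline V(f)$ are one maximization, taken over the same tables of numbers. A small example shows what these tables are.

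\subsection{Introductory Example}\label{sec:example}

One fifth of a hospital's staff are clerks, and the rest are nurses. An employee meets a target if and only if she exerts effort, which costs her $1/2$. Each target met is worth $1$ to the hospital. The only available reward is a week of leave, worth $1$ to the employee. Leave costs the hospital nothing for a clerk and $4$ for a nurse, whose shifts must be covered.

To make a group work, the hospital must grant leave to at least half of those who meet the target, and it will pick clerks first. It can also offer nothing. If clerks form a share $p$ of the group, the best payoff per head is thus
\[
V(p)=\max\{0,\min\{1,4p-1\}\}.
\]
A single announcement to all staff earns $V(0.2)=0$, and separating the occupations earns $0.2$. Now consider the following division.
\begin{center}
\begin{tabular}{l|cc|c}
 & Group 1 & Group 2 & Total\\ \hline
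Clerks & $0.2$ & $0$ & $0.2$\\
Nurses & $0.2$ & $0.6$ & $0.8$\\ \hline
Total & $0.4$ & $0.6$ & $1$
\end{tabular}
\end{center}
Read by rows, the table is an instruction: put every clerk and a quarter of the nurses in Group 1. Read by columns, it is the convex combination $0.2=0.4\cdot\frac12+0.6\cdot0$, which earns $0.4\,V(\frac12)+0.6\,V(0)=0.4$. Every table has both readings. Since $V(p)\le 2p$ for all $p$, no table earns more than $0.4$.

\subsection{Overview}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} turns the two readings into a complete proof of the theorem, which relies on no other result.

The remaining sections are complements. The theorem concerns the payoff of an optimal contract, and Section~\ref{sec:existence} asks when there is one. Section~\ref{sec:application} applies the same table to restricted sorting rules. Section~\ref{sec:lit} compares the proof with earlier arguments, above all the splitting lemma of \citet{AM}, from which the underlying idea comes. Section~\ref{sec:conclusion} concludes.

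\section{Model}\label{sec:model}

The model is the one for which \citet{HH} state their theorem. A unit mass of agents is distributed over a finite set $S$ of states according to $f\in\Delta(S)$. Full support is not required. An agent's hidden action $a\in A$ yields output $q\in Q$ with probability $\pi(q\mid a)$, after which she receives an outcome $x\in X$. Her utility $u(a,x)$ is independent of her state, and her outside option is worth $0$. The principal sees states and outputs and has utility $v(a,s,x)$. As in the original paper, the expectations below are taken to be well defined and finite.

\begin{definition}[Plan]
A \emph{plan} $c=(\hat g,g,a)$ consists of a communicated contract $\hat g\colon Q\to\Delta(X)$, a realized contract $g\colon Q\times S\to\Delta(X)$, and an action $a$ that is incentive compatible and individually rational under $\hat g$. That is, $a$ maximizes
\[
a'\longmapsto\sum_{q\in Q}\pi(q\mid a')\int u(a',x)\,\hat g(q)(dx),
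\]
and the maximum is nonnegative. The principal's payoff from $c$ in state $s$ is
\[
w(c,s)\coloneqq\sum_{q\in Q}\pi(q\mid a)\int v(a,s,x)\,g(q,s)(dx).
\]
\end{definition}

The principal gives each agent a label and runs one plan per label. Among the agents with a given label, the outcomes must have the announced distribution.

\begin{definition}[Described contract]
A \emph{described contract} at $f$ consists of a finite set $K$ of labels, a \emph{sorting function} $s\mapsto\mu_s\in\Delta(K)$, and plans $c_k=(\hat g_k,g_k,a_k)$ that satisfy the consistency condition
\begin{equation}\label{eq:consistency}
\sum_{s\in S}f(s)\mu_s(k)\,\bigl(g_k(q,s)-\hat g_k(q)\bigr)=0
\qquad\text{for all }k\in K,\ q\in Q.
\end{equation}
It is \emph{optimal} if, among all described contracts at $f$, it maximizes the payoff
\begin{equation}\label{eq:payoff}
\sum_{k\in K}\sum_{s\in S}f(s)\mu_s(k)\,w(c_k,s).
\end{equation}
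It is \emph{fully coarse} if $|K|=1$.
\end{definition}

Equation \eqref{eq:consistency} is Haupt and Hitzig's consistency condition with its denominator cleared. It places no restriction on a label that nobody receives. Taking $K$ finite costs nothing, since countably many labels give the same value (Appendix~\ref{sec:proofs}).

\section{Value of the Optimal Described Contract}

Haupt and Hitzig define the value function as a maximum. The following assumption records what that definition requires.

\begin{assumption}\label{ass:V}
At each $\rho\in\Delta(S)$ there is a best fully coarse contract. Its payoff is denoted by $V(\rho)$.
\end{assumption}

\subsection{Geometric Characterization}\label{sec:main}

\begin{definition}[Concave closure]
The \emph{concave closure} of $V$ is $\overline V(f)\coloneqq\sup\{z\mid(f,z)\in\operatorname{co}(V)\}$, where $\operatorname{co}(V)$ is the set of finite convex combinations of points on the graph of $V$.
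\end{definition}

Call a finite convex combination $f=\sum_k\lambda_k\rho_k$ of points $\rho_k\in\Delta(S)$ a \emph{splitting} of $f$. The definition then reads
\begin{equation}\label{eq:closure}
\overline V(f)=\sup_{\text{splittings of }f}\ \sum_k\lambda_kV(\rho_k).
\end{equation}

\begin{theorem}[\citealp{HH}]\label{thm:main}
Under Assumption~\ref{ass:V}, for every $f\in\Delta(S)$ the supremum of the principal's payoff over described contracts is $\overline V(f)$. In particular, every optimal described contract earns $\overline V(f)$. An optimal described contract exists if and only if the supremum in \eqref{eq:closure} is attained.
\end{theorem}

\begin{proof}
Call a nonnegative $S\times K$ matrix with row sums $f$ a \emph{table}. Every sorting function gives a table $f(s)\mu_s(k)$, and every splitting of $f$ gives a table $\lambda_k\rho_k(s)$. Every table $m$ arises in both ways,
\begin{equation}\label{eq:table}
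f(s)\,\mu_s(k)\;=\;m(s,k)\;=\;\lambda_k\,\rho_k(s),
\end{equation}
because each row and each column equals its sum times a probability vector (any one, if the sum is zero).

Fix $m$, and replace the left side of \eqref{eq:table} by the right side in \eqref{eq:consistency} and \eqref{eq:payoff}. The constraint and the payoff of label $k$ become $\lambda_k$ times those of the fully coarse problem at $\rho_k$, and they involve no plan other than $c_k$. So the best choice of plans earns exactly
\begin{equation}\label{eq:best}
\sum_k\lambda_kV(\rho_k).
\end{equation}
Maximizing \eqref{eq:best} over tables is therefore both the principal's problem and the problem in \eqref{eq:closure}.
\end{proof}

\subsection{When is the Value Attained?}\label{sec:existence}

Haupt and Hitzig's statement takes an optimal contract as given, and Theorem~\ref{thm:main} contains it in full. Their proof also asserts that some contract with at most $|S|$ labels always earns $\overline V(f)$. That assertion needs a further hypothesis, as Appendix~\ref{sec:counter} shows. The usual one is upper semicontinuity.

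\begin{proposition}\label{prop:existence}
Let Assumption~\ref{ass:V} hold. For every described contract there is one with at most $|S|$ labels that earns at least as much. If $V$ is upper semicontinuous, then an optimal described contract exists at every $f$.
\end{proposition}

Continuity of $V$ can be checked from the primitives. When a group changes slightly, the principal can keep her announcement and give the newcomers the outcomes intended for those who left. The agents' incentives stay as they were.

\begin{proposition}\label{prop:lipschitz}
Let Assumption~\ref{ass:V} hold, and suppose that $|v(a,s,x)-v(a,t,x)|\le L$ for all $a\in A$, $x\in X$ and $s,t\in S$. Then
\[
|V(\rho)-V(\rho')|\le\tfrac L2\,\|\rho-\rho'\|_1\qquad\text{for all }\rho,\rho'\in\Delta(S).
\]
Hence, at every $f$, some described contract with at most $|S|$ labels earns $\overline V(f)$.
\end{proposition}

Such an $L$ exists whenever $v$ is bounded. Both propositions are proved in Appendix~\ref{sec:proofs}.

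\section{Application: Restricted Sorting}\label{sec:application}

Formula \eqref{eq:best} holds for each table separately, so it also covers a principal who may use only some tables. Suppose that agents in the same state must receive the same label. A sorting function is then a partition $\mathcal P$ of $S$. The contract is \emph{transparent} when $\mathcal P$ consists of singletons. Write $\delta_s$ for the point mass at $s$.

\begin{corollary}
Under Assumption~\ref{ass:V}, the best described contract that sorts by a partition $\mathcal P$ earns
\[
\sum_{B\in\mathcal P\colon f(B)>0}f(B)\,V\bigl(f(\cdot\mid B)\bigr).
\]
In particular, the best transparent contract earns $\sum_sf(s)V(\delta_s)$.
\end{corollary}

\begin{proof}
The column of a block $B$ equals $f$ on $B$ and zero elsewhere. Apply \eqref{eq:best}.
\end{proof}

The transparent case is Proposition 1 of \citet{HH}. Nonnegative vectors are orthogonal exactly when their supports are disjoint, so maximizing over $\mathcal P$ gives the orthogonal concave closure of their Appendix C.

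\section{Related Literature}\label{sec:lit}

The model and the theorem are due to \citet{HH}. The two factorizations in \eqref{eq:table} already appear in their proof, as quotients, one in each half. Treating them as one identity removes the case distinction between $V=\overline V$ and $V\ne\overline V$, the maximal convex set and its boundary, the appeal to Carath\'eodory's theorem, and the need for two payoff computations.

The closest general argument is the splitting lemma of \citet{AM}, which \citet{KG} use to show that a persuader's value is a concave closure. It is also the shortest earlier route to Theorem~\ref{thm:main} that I know. On that route one computes the posteriors of a sorting function and checks that they average to $f$. One then defines a sorting function from a splitting and checks that it has the intended posteriors. Last, one optimizes within each group. Identity \eqref{eq:table} is Bayes' rule without denominators, so the proof above rests on the same idea, and I claim no new principle. Its saving over this route is smaller than its saving over the original proof. Once consistency is written as \eqref{eq:consistency}, the program depends on the sorting only through the table. No posterior has to be computed or checked, and states of zero mass and empty groups need no separate argument.

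Working with joint distributions is itself common in information design; see, for example, \citet{AIL}. The reading of a splitting as a division of a population is familiar from \citet{BBM}.

Proposition~\ref{prop:existence} is standard and is included for completeness. Its first part is the usual elimination argument behind Carath\'eodory's theorem \citep[Section 17]{Rock}. \citet{AT} use that argument, and the same compactness argument, for persuasion with few messages. Proposition~\ref{prop:lipschitz} uses the standard maximal coupling of two distributions.

\section{Conclusion}\label{sec:conclusion}

A sorting of agents and a splitting of the population are two factorizations of one table. Consistency and payoffs can be evaluated column by column, and both scale with the size of the column. This is all that the concave closure formula requires. Dimension counting and continuity enter only when one asks how many groups are needed and whether a best table exists.

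\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
By the proof of Theorem~\ref{thm:main}, it suffices to work with splittings and the objective \eqref{eq:best}. Discard terms of zero weight. If more than $|S|$ terms remain, the vectors $\rho_k\in\R^S$ are linearly dependent, so $\sum_kd_k\rho_k=0$ for some $d\neq0$. Choose the sign of $d$ so that $\sum_kd_kV(\rho_k)\ge0$. Summing coordinates gives $\sum_kd_k=0$, so some $d_k$ is negative. Replace $\lambda$ by $\lambda+\theta d$, where $\theta>0$ is the first value at which a weight vanishes. The result is a splitting of $f$ with fewer terms and no lower value. Repeat until at most $|S|$ terms remain.

We may therefore fix $|K|=|S|$, allowing zero weights. The splittings of $f$ then form a nonempty closed subset of the compact set $\Delta(K)\times\Delta(S)^K$. If $V$ is upper semicontinuous, then so is \eqref{eq:best} on this set, and it attains its maximum.
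\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Let $\gamma$ be a distribution on $S\times S$ with marginals $\rho$ and $\rho'$ and with mass $\frac12\|\rho-\rho'\|_1$ off the diagonal. To obtain one, put $\min\{\rho(s),\rho'(s)\}$ on each $(s,s)$ and match the remaining masses arbitrarily. Let $(\hat g,g,a)$ attain $V(\rho)$, and define $g'$ by
\[
\rho'(t)\,g'(q,t)=\sum_s\gamma(s,t)\,g(q,s),
\]
with $g'(q,t)=g(q,t)$ if $\rho'(t)=0$. Summing over $t$ gives
\[
\sum_t\rho'(t)g'(q,t)=\sum_s\rho(s)g(q,s)=\hat g(q).
\]
As $\hat g$ and $a$ are unchanged, $(\hat g,g',a)$ is a fully coarse contract at $\rho'$. Its payoff minus $V(\rho)$ equals
\[
\sum_{s,t}\gamma(s,t)\sum_q\pi(q\mid a)\int\bigl(v(a,t,x)-v(a,s,x)\bigr)\,g(q,s)(dx)
\;\ge\;-\tfrac L2\|\rho-\rho'\|_1 .
\]
Thus $V(\rho')\ge V(\rho)-\frac L2\|\rho-\rho'\|_1$, and exchanging $\rho$ and $\rho'$ gives the bound. The last claim follows from Proposition~\ref{prop:existence} and Theorem~\ref{thm:main}.
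\end{proof}

\begin{proof}[Proof that countably many labels give the same value]
Let Assumption~\ref{ass:V} hold, and consider a contract with $K=\{1,2,\dots\}$ and a well-defined payoff $\sum_kz_k$, where $z_k$ is the term of \eqref{eq:payoff} for label $k$. Factor the columns as in \eqref{eq:table}, so that $z_k\le\lambda_kV(\rho_k)$. The remainder $r_n\coloneqq f-\sum_{k\le n}\lambda_k\rho_k$ is nonnegative and tends to $0$. Since $f=\sum_{k\le n}\lambda_k\rho_k+\sum_sr_n(s)\delta_s$ is a finite splitting,
\[
\sum_{k\le n}z_k+\sum_sr_n(s)V(\delta_s)\le\overline V(f).
\]
Letting $n\to\infty$ gives $\sum_kz_k\le\overline V(f)$. By Theorem~\ref{thm:main}, $\overline V(f)$ is already the supremum over finite label sets.
\end{proof}

\section{An Example with No Optimal Contract}\label{sec:counter}

Let $S=X=\{0,1\}$ and $A=[0,1]$, and let there be a single output. Put
\[
u(a,x)=1-(a-x)^2,\qquad
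v(a,s,x)=\begin{cases}a^2-\dfrac{2}{1-a}\,\mathbf 1\{x\ne s\}&\text{if }a<1,\\[1ex] 0&\text{if }a=1.\end{cases}
\]
The agent's unique best action is the announced probability of $x=1$, and she always participates. Identify a distribution on $S$ with the mass $p$ of state $1$. In a fully coarse contract with action $a$, consistency gives $\Pr(x=1)=a$, so $\Pr(x\ne s)\ge|a-p|$. The payoff is therefore $0$ if $a=1$, and at most
\[
a^2-\frac{2|a-p|}{1-a}
\]
if $a<1$.

For $p<1$, this bound is at most $a^2-2|a-p|\le p^2$, and the contract $x=s$ earns $p^2$. For $p=1$, the bound is $a^2-2<0$, and the contract $x=1$ earns $0$. So Assumption~\ref{ass:V} holds, with
\[
V(p)=p^2\quad\text{for }p<1,\qquad V(1)=0.
\]

Now take $f=\frac12$. We have $V(p)\le p$, with equality only at $p=0$, so every splitting of $\frac12$ earns strictly less than $\frac12$. The same is true with countably many terms. On the other hand, placing weight $1/(2p)$ on $p\in(\frac12,1)$ and the remaining weight on $0$ earns $p/2$, which tends to $\frac12$ as $p\to1$. Hence $\overline V(\frac12)=\frac12$, and no described contract attains it.

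\end{document}
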